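# Minimal Dependencies in Sparse Random Linear Network Coding: A Giant Cluster and Three Growth Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver of a sparse random linear network code fails to decode exactly when its decoding matrix contains a minimal dependent set of rows, called a circuit. We ask how many circuits there are and how far their overlaps spread, over any fixed finite field, when the average row and column weights tend to positive constants. We exclude one half-line of parameters, on which the two weights are equal and exceed $e$. Overlapping circuits form a giant cluster above an explicit threshold, and we determine its size. Away from the regime boundaries, the number of circuits for $K$ source packets is linear in $K$, a power of $K$ with exponent greater than one, or exponential in $K$. In the middle regime its mean is exponential although its typical value is polynomial. The boundaries are given in closed form and do not depend on the field.

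## I. Introduction

Sparse Random Linear Network Coding (RLNC) lowers decoding cost by mixing few source packets into each coded packet. In return, the rows of the decoding matrix are more often dependent. A source packet is unrecoverable precisely when its row lies in a minimal dependent set, or *circuit*.

Brown, Johnson and Tassi [1] approximate the decoding probability through the number $W$ of minimal zero-sum sets of at least two rows. Over $\mathbb F_2$ these sets are circuits. Their derivation neglects overlaps between them and treats $W$ as Poisson. It is therefore natural to ask how much circuits overlap, and what the overlaps do to $W$. We answer this when a coded packet mixes a bounded average number of source packets. For comparison, that number is between $1$ and $10$ in the sparsest fixed-$p$ experiments of [1].

In this regime, Coja-Oghlan *et al.* [2] determined the asymptotic rank. For square binary matrices, Coja-Oghlan *et al.* [3] determined the fraction of rows lying in circuits. Neither result says which rows share a circuit or how many circuits there are.

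For square real $0/1$ matrices of *diverging* average weight, DeMichele, Glasgow and Moreira [4] showed that all circuits of the matrix or of its transpose are trees. They observed that this fails at bounded weight, where the exact real corank was later described in [5]. Cooper and Frieze [6] proved a Poisson law for small circuits in a different model, in which their number is bounded. Circuits and connectivity of dense random matrices are studied in [7], and minors of sparse ones in [8].

To our knowledge, the following contributions are new. They hold under assumptions (1) and (2) below.

- We find the threshold at which overlapping circuits form a giant cluster, that is, a connected component of linear size in the row matroid. We also find its size.
- Below the threshold all clusters have $O(\log K)$ rows. Above it, a single circuit already has linearly many.
- Off the regime boundaries, $W$ is linear, superlinear but polynomial, or exponential in $K$. In the middle regime $W$ is dominated by rare clusters of logarithmic size.

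Section II fixes the model. Section III states the results, of which Theorems III.1 and III.2 are the main ones. Section IV evaluates the thresholds and Section V concludes. Proofs are in the appendices.

## II. System Model

A receiver holds $n$ random combinations of $K$ source packets, described by $\mathbf M\in\mathbb F_q^{K\times n}$. The entries are independent. Each is zero with probability $p$ and otherwise uniform on $\mathbb F_q\setminus\{0\}$. Write $s=1-p$. We fix $q$ and let $K\to\infty$ with
$$Ks\to d,\qquad ns\to c,\qquad 0<c,d<\infty. \tag{1}$$
Thus $d$ is the average column weight and $c$ the average row weight. Throughout, we assume
$$c\ne d\quad\text{or}\quad c\le e. \tag{2}$$
On the excluded half-line even the fraction of recoverable packets can fail to concentrate [3]. "W.h.p." means with probability tending to one.

The *Tanner graph* of a set of rows joins each row to the columns in which it is non-zero. A *stopping set* is a set of rows whose Tanner graph has no column of degree one.

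The sum of squared degrees in the Tanner graph of $\mathbf M$ is $O(K)$ w.h.p. Repeated use of Cauchy–Schwarz therefore gives the following.

**(U)** For all $h$ and $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every set of at most $\delta K$ vertices has fewer than $\varepsilon K$ vertices within distance $h$.

## III. Performance Analysis

We start from the rank formula. Let
$$\Psi_t(a)=t\exp(-ce^{-a})+c(1+a)e^{-a}-c,\qquad G(t)=\max_{a\ge0}\Psi_t(a).$$
If a matrix as above has $n$ columns and $k$ rows, with $ks\to t>0$, then
$$s\,(k-\operatorname{rank})\to G(t)\quad\text{in probability}. \tag{3}$$
This is [2, Theorem 1.1] with Poisson degrees, transferred to independent entries as in [2, Example 1.4]. We call $k-\operatorname{rank}$ the *nullity*.

### A. Circuits and Their Clusters

Our question is the following: *how do the circuits of $\mathbf M$ fit together, and how many are there?*

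**Definition III.1.** Let $W$ be the number of circuits with at least two rows. Let $\mathcal A$ be the union of all circuits, and $\Gamma$ its Tanner graph. Lying in a common circuit is an equivalence relation on $\mathcal A$ [9, Ch. 4]. Its classes are the *clusters*.

Every circuit is a connected stopping set. Hence $\mathcal A$ is a stopping set, and each cluster lies within a component of $\Gamma$.

**Remark III.1.** The clusters give the finest direct-sum decomposition of the left kernel along coordinates. For a uniform source message, they are therefore the smallest groups of unrecovered packets that are mutually independent given the received packets.

**Example III.1.** Take one row of weight $k$, and add two rows of weight one on each of its columns. These $2k+1$ rows form one cluster. Its nullity is $k+1$, but it contains $2^k+k$ circuits.

**Definition III.2.** Let $x$ be the root in $(0,1)$ of
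$$x=\exp(-ce^{-dx}), \tag{4}$$
taking the smallest root if $d\le c$ and the largest if $d>c$. Put $\mu=cdx$ and
$$d_1=\frac{e^{c-1}}{c},\qquad d_2=\frac{\exp(ce^{-1/c})}{c},\qquad d^*=\begin{cases}d_2,&c\le e,\\ \min\{d_2,c\},&c>e.\end{cases}$$
Note that $d_1<d_2$.

Let $\mathcal T$ be the following random tree. Its root is a row, each row has $\mathrm{Po}(c)$ child columns, and each column has $\mathrm{Po}(dx)$ child rows. Childless columns are then erased. Write $|\mathcal T|$ for its number of rows. The rows form a branching process of mean $\mu$, whose survival probability $\zeta$ is the largest root in $[0,1]$ of
$$1-\zeta=\exp\bigl(-c(1-e^{-dx\zeta})\bigr).$$

**Lemma III.1.** The unique maximizer of $\Psi_d$ is $dx$. Hence $x$ is continuous in $d$ and $G'(d)=x$. Moreover, $\mu<1$ if $d<d^*$ and $\mu>1$ if $d>d^*$. If $d^*=d_2$, then $\mu\uparrow1$ as $d\uparrow d_2$.

**Lemma III.2.**

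(a) If a matrix has a forest as its Tanner graph, its circuits are the non-empty connected sets of rows that meet every column in zero or two rows. The rows of any path inside a stopping set of this matrix lie in a common circuit.

(b) In any matrix, a stopping set whose Tanner graph has $m$ columns and cyclomatic number $g$ has rank at least $m-g$.

Given a $k\times m$ matrix with the entry law of $\mathbf M$, let $\xi_{k,m}$ be the conditional probability that a further independent row lies in its row space.

**Lemma III.3.** For every $\varepsilon>0$ there are $\delta_0,\kappa>0$ such that, for large $K$,
$$\mathbb P(|\xi_{k,m}-x|>\varepsilon)\le e^{-\kappa K}\quad\text{whenever } |k-K|,\ |m-n|\le\delta_0K.$$

**Lemma III.4.** A given row lies in $\mathcal A$ with probability $x+o(1)$. Conditionally on this, its ball of any fixed radius in $\Gamma$ converges in law to that of the root of $\mathcal T$, and w.h.p. all rows of the ball lie in one cluster. These data are asymptotically independent for two distinct rows, so the corresponding proportions of rows converge in probability.

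To count circuits we also need to control very rare components. Consider a union of components of $\Gamma$ with $k$ rows, $m$ columns and cyclomatic number $g$. Call $k+m$ its *size* and $j=k+g$ its *order*. Columns have degree at least two, so $m\le j$. Hence the size and the number of edges are both at most $2j$. Put
$$w(z)=dx\sum_{j\ge1}\mathbb P(|\mathcal T|=j)\,\frac{z^j}{j}.$$

**Lemma III.5.** There is $C=C(c,d)$ such that the following hold for each small $\varepsilon>0$, all sufficiently small $\delta>0$, and large $K$.

(a) The expected number of unions of $r$ components with order $j$ and size at most $\delta K$ is at most
$$2e^{C\varepsilon j}\,s^{-r}\,[z^j]\frac{w(z)^r}{r!}. \tag{5}$$
For unions with $g\ge1$, this bound may be multiplied by $Cj^2s/\varepsilon$.

(b) Let $T$ be a possible value of $\mathcal T$ with $j\le\delta K/2$ rows. The expected number of rows whose component, rooted at that row, is isomorphic to $T$ lies within a factor $2e^{C\varepsilon j}$ of $Kx\,\mathbb P(\mathcal T\cong T)$.

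*Proof of Lemmas III.1–III.5:* See Appendix A. ∎

**Theorem III.1.** Assume (1) and (2). W.h.p. the largest cluster has $(x\zeta+o(1))K$ rows and every other cluster has $o(K)$ rows. Moreover:

1. If $d<d^*$, then w.h.p. every cluster has $O(\log K)$ rows.
2. If $d>d^*$, then $\zeta>0$, and w.h.p. some circuit has $\Omega(K)$ rows.

*Proof:* See Appendix B. ∎

**Theorem III.2.** Assume (1) and (2).

1. If $d<\min\{d_1,d^*\}$, then in probability
$$\frac WK\to\frac{\tau-\tau^2/2}{cd}-e^{-c},\qquad\text{where }\tau e^{-\tau}=cde^{-c},\quad 0<\tau<1.$$
2. Suppose $d_1<d<d^*$, and let $X$ be the number of circuits through the root of a matrix with Tanner graph $\mathcal T$. The limit
$$\gamma=-\lim_{u\to\infty}\frac{\log\mathbb P(X\ge u)}{\log u}$$
exists and lies in $(0,1)$. W.h.p. $W=K^{1/\gamma+o(1)}$, whereas $\mathbb EW=e^{\Theta(K)}$. If $d^*=d_2$, then $1/\gamma\to\infty$ as $d\uparrow d_2$.
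3. If $d>d^*$, then w.h.p. $W=e^{\Theta(K)}$.

*Proof:* See Appendix C. ∎

By Lemma III.2(a), $\gamma$ does not depend on $q$.

**Remark III.2.** In [1], $\mathbf M$ is conditioned to have no zero row. Such a matrix is w.h.p. sandwiched between the non-zero rows of unconditioned matrices with $K/(1-p^n)\pm K^{2/3}$ rows. Adding rows cannot decrease $W$, the largest cluster or the largest circuit. The w.h.p. statements about these three quantities therefore carry over, with $K$ and $d$ divided by $1-e^{-c}$.

## IV. Analytical Results

Fix a ratio $n/K\to\beta>1$, so that $c=\beta d$ and (2) holds. Then $d>d_1$ and $d>d^*$ are equivalent, respectively, to
$$\beta<c^2e^{1-c}\qquad\text{and}\qquad\beta<c^2\exp(-ce^{-1/c}).$$
The maxima of the right-hand sides are $4/e\approx1.472$ and approximately $1.198$. Thus a reception overhead of $20\%$ excludes a giant cluster at every fixed $d$. The superlinear regime persists up to an overhead of about $47\%$.

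For smaller overheads, the giant cluster appears and then disappears as the code becomes denser. The table gives the numerical limits of the boundaries as $\beta\downarrow1$.

| Average column weight $d$ | Largest cluster | Typical $W$ |
|---|---|---|
| $0<d<1$ | $O(\log K)$ | $\Theta(K)$ |
| $1<d<1.422$ | $O(\log K)$ | $K^{1/\gamma+o(1)}$ |
| $1.422<d<3.155$ | $\Theta(K)$ | $e^{\Theta(K)}$ |
| $3.155<d<3.513$ | $O(\log K)$ | $K^{1/\gamma+o(1)}$ |
| $d>3.513$ | $O(\log K)$ | $\Theta(K)$ |

If instead $c$ is fixed above about $3.155$, then $d^*=c<d_2$. In that case the relative size of the giant cluster jumps as $d$ crosses $c$.

In the polynomial regime $W$ is exponentially smaller than its mean, so it is far from Poisson. This does not contradict the small absolute errors reported in [1]. Under (1), the decoding probability itself tends to zero.

## V. Conclusion

At bounded average weight, and under (2), minimal dependencies merge into a giant cluster at an explicit threshold. Their number can become superlinear strictly before that threshold. We have not found a closed form for $\gamma$ or the exponential growth rate of $W$. The behavior of $W$ on the regime boundaries and on the half-line $c=d>e$ is also left open.

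## Appendix A

*Proof of Lemma III.1:* Put $D(a)=a\exp(ce^{-a})$, so that (4) reads $D(dx)=d$. The derivative $\Psi_d'(a)$ has the sign of $d-D(a)$, and $D'(a)$ has the sign of $1-cae^{-a}$. For $c\le e$, $D$ is strictly increasing, so the maximizer is the unique root.

For $c>e$, $D$ increases, decreases and increases again. The first branch contains $1/c$, and the third lies to the right of $1$. At a root of $D(a)=d$ we have $\Psi_d(a)=a+b+ab-c$, where $b=ce^{-a}$.

When $d=c$, the map $a\mapsto b$ is a decreasing involution of the roots. Its fixed point $a_0>1$ is a root on the middle branch, since $ca_0e^{-a_0}=a_0^2>1$. So there are three roots, and the outer two are exchanged and give equal values of $\Psi_c$.

As $d$ varies, the difference between the values at the right and left local maxima has positive derivative, because $\partial_d\Psi_d(a)=\exp(-ce^{-a})$ increases with $a$. The maximizer is therefore the smallest root for $d<c$ and the largest for $d>c$.

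Uniqueness gives continuity and $G'(d)=\exp(-ce^{-dx})=x$. The remaining claims follow by comparing $dx$ with $1/c$, since $D(1/c)=d_2$. ∎

*Proof of Lemma III.2:* (a) Take a connected set of $\ell$ rows meeting each column in zero or two rows. It uses $\ell-1$ columns, so it is dependent. No proper non-empty subset is a stopping set, so it is a circuit. These *tree circuits* are the tree dependencies of [4].

Now start from a row or a path in a stopping set. Whenever a column meets exactly one chosen row, choose one more row of the stopping set on that column. In a forest the new row meets no other column already used, so the process ends with a tree circuit. Applied inside a circuit, it must produce the whole circuit.

(b) If $g=0$, then by (a) each column is used by a circuit of rank $\ell-1$ on $\ell-1$ columns. Its unit vector is thus in the row space, and the rank is $m$.

Otherwise, *split* an edge on a cycle by moving that entry to a new row of weight one. This preserves column degrees and the number of components, lowers $g$ by one, and raises the rank by at most one. Induction completes the proof. ∎

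*Proof of Lemma III.3:* Choose $\eta\in(0,d)$ so that the slopes of $G$ across $[d-\eta,d]$ and $[d,d+\eta]$ are within $\varepsilon/4$ of $x$. Put $J=\lfloor\eta/s\rfloor$. Let $\nu_i$ be the nullity of the first $i$ rows in a sequence of independent rows of length $m$.

Adding a row or a column changes the nullity by at most one. By (3), for small $\delta_0$ the means of
$$(\nu_k-\nu_{k-J})/J\qquad\text{and}\qquad(\nu_{k+J}-\nu_k)/J$$
are within $\varepsilon/2$ of $x$. By the bounded differences inequality, both variables are within $3\varepsilon/4$ of $x$, except with exponentially small probability.

The increment $\nu_{i+1}-\nu_i$ lies in $\{0,1\}$ and has conditional mean $\xi_{i,m}$. By Azuma's inequality, the averages of $\xi_{i,m}$ over the two ranges are within $\varepsilon$ of $x$, except with exponentially small probability. Since $\xi_{i,m}$ is non-decreasing in $i$, these averages enclose $\xi_{k,m}$. ∎

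*Proof of Lemma III.4:* We use a cavity argument in the spirit of [2], [3]. Expose the rows at distance less than $2h$ from the given row, and the columns they meet. The exploration converges to a tree with $\mathrm{Po}(c)$ columns per row and $\mathrm{Po}(d)$ rows per column.

Call the rows at distance $2h$ *boundary rows*, and their restrictions to unexposed columns their *outer parts*. Let $U$ be the span of the unreached rows, which vanish on the exposed columns. All unexposed entries are still independent.

By Lemma III.3, the outer parts lie in $U$ asymptotically independently, each with probability $x$. The same lemma gives probability $x+o(1)$ to the larger event that an outer part lies in the span of $U$ and the other outer parts. So w.h.p. the outer parts outside $U$ are linearly independent modulo $U$.

Modulo $U$, the reached rows therefore have the same dependencies as a matrix whose Tanner graph is the explored tree, with one private column added to each boundary row whose outer part is outside $U$. Passing to this quotient does not change whether a reached row lies in a circuit. Every circuit of the quotient is contained in a circuit of $\mathbf M$ [9, Ch. 3].

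Call a boundary row *live* if its outer part is in $U$. Call another reached row live if each of its child columns has a live child. By (4), each row is live with limiting probability $x$.

Every row of a stopping set of the tree matrix is live, by induction from the boundary. Conversely, if the root is live, the rows joined to it through live rows form a stopping set. By Lemma III.2(a), these rows are the root's ball in $\Gamma$ and lie in one cluster. Poisson thinning identifies their law with that of the ball in $\mathcal T$. Exploring from two rows at once gives the last assertion. ∎

*Proof of Lemma III.5:* A *pattern* $H$ is a bipartite graph on a set $S$ of $k$ rows and a set $B$ of $m$ columns, with all column degrees at least two. Suppose it has $r$ components and cyclomatic number $g$, with $k+m\le\delta K$. Put $j=k+g$ and
$$\omega(H)=s^{k+m-r+g}e^{-ck-dxm}.$$
Say that $H$ *occurs* if it is a union of components of $\Gamma$. Implied constants below depend only on $c$ and $d$.

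The rows of $S$ have support exactly $H$ with probability $s^{k+m-r+g}e^{-ck+O(\varepsilon j)}$. Condition on these rows. Call another row *pendant* if it meets $B$, and let $U$ be the span of the remaining rows. The number $J$ of pendant rows is $\mathrm{Bin}(K-k,1-p^m)$. For small $\delta$ its mean is $dm(1+O(\varepsilon))$. The outer parts of the pendant rows, meaning their entries outside $B$, are independent of each other and of $U$.

We discard the event $J>\delta_0K/2$ and the exceptional events in at most $K$ applications of Lemma III.3. Their total probability is exponentially small in $K$, at a rate that does not deteriorate as $\delta$ decreases. For small $\delta$ it is therefore below $\frac12e^{-2dm}$.

*Upper bound.* Suppose that $g+1$ pendant rows have outer parts in $U$. By Lemma III.2(b), the span of $S$ has codimension at most $g$ in $\mathbb F_q^B$. These pendant rows are then dependent modulo $U+\operatorname{span}S$. So one of them lies in $\mathcal A$, and $H$ does not occur.

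Let $Y\sim\mathrm{Bin}(K-k,(1-p^m)(x-\varepsilon))$. Apart from the discarded events, the conditional probability that $H$ occurs is thus at most
$$\mathbb P(Y\le g)\le\varepsilon^{-g}\,\mathbb E\,\varepsilon^Y\le\varepsilon^{-g}e^{-dxm+O(\varepsilon m)}.$$
Hence
$$\mathbb P(H\text{ occurs})\le2\varepsilon^{-g}e^{O(\varepsilon j)}\omega(H). \tag{6}$$

*Lower bound for trees.* If $H$ is a tree, then $S\subseteq\mathcal A$ by Lemma III.2(a). If in addition the outer parts of the pendant rows are linearly independent modulo $U$, no pendant row lies in a circuit, and $H$ occurs. Expose these outer parts one at a time. The conditional probability of their independence is at least
$$\mathbb E(1-x-\varepsilon)^J-\tfrac12e^{-2dm}\ge\tfrac12e^{-dxm-O(\varepsilon m)}.$$
Hence $\mathbb P(H\text{ occurs})\ge\frac12e^{-O(\varepsilon j)}\omega(H)$.

*Counting trees.* For a rooted tree $T$ with $j$ rows and $m$ columns, the Poisson offspring laws give
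$$\mathbb P(\mathcal T\cong T)=\frac{e^{-c(1-e^{-dx})j}(ce^{-dx})^m(dx)^{j-1}}{|\operatorname{Aut}T|}.$$
By (4), this is equivalent to
$$dx\,\mathbb P(\mathcal T\cong T)=\frac{(de^{-c})^j(ce^{-dx})^m}{|\operatorname{Aut}T|}. \tag{7}$$
There are $(K)_j(n)_m/|\operatorname{Aut}T|$ rooted copies of $T$, where $(K)_j$ is a falling factorial. Together with the two bounds above, this proves (b).

*Counting general patterns.* Let $N_r(j,m)$ count forest patterns with $r$ components on $j$ labelled rows and $m$ labelled columns. By (7) and the exponential formula,
$$\sum_m\frac{N_r(j,m)}{j!\,m!}(de^{-c})^j(ce^{-dx})^m=[z^j]\frac{w(z)^r}{r!}.$$

Splitting $g$ edges turns $H$ into such a forest. We recover $H$ from the forest and a map from the $g$ new rows to $S$, and the new rows can be labelled in $g!$ ways. So at most $N_r(j,m)k^g/g!$ patterns have given $S,B,r,g$.

Summing (6) over patterns with given $r,j,g$ gives at most
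$$2e^{O(\varepsilon j)}s^{-r}\binom jg\,b^g\,[z^j]\frac{w(z)^r}{r!},\qquad b=\frac{\min\{j,\delta K\}\,s\,e^c}{d\varepsilon}.$$
For small $\delta$ we have $b\le\varepsilon$. The sum of $\binom jg b^g$ over all $g$ is then at most $e^{\varepsilon j}$, and the sum over $g\ge1$ is at most $jb\,e^{\varepsilon j}$. This proves (a). ∎

**Remark A.1.** Besides $ns\to c$, the proof of (5) used only three facts: $x$ solves (4), $|Ks-d|\le\varepsilon$, and the bound of Lemma III.3 holds for the event $\xi_{k,m}<x-\varepsilon$.

## Appendix B

*Proof of Theorem III.1:* We treat the largest cluster first, then the subcritical case, and finally the two ways in which a long circuit arises.

**Step 1: the largest cluster.** By Lemma III.4, w.h.p. $(x\,\mathbb P(|\mathcal T|>L)+o(1))K$ rows lie in components of $\Gamma$ with more than $L$ rows. Letting $L\to\infty$, it suffices to find one cluster with $(x\zeta-o(1))K$ rows when $\zeta>0$. We use sprinkling, as in [10].

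Keep the first $K'=\lfloor(1-\eta)K\rfloor$ rows, for small $\eta>0$, and use primes for their parameters. A column is an *anchor* of a cluster if the cluster contains a row of weight one on that column. Two such rows on the same column form a circuit, so each column anchors at most one cluster.

Fix $\varepsilon>0$. An infinite $\mathcal T'$ almost surely has infinitely many leaves. By Lemma III.4 there is $h$ such that, for every fixed $L$, w.h.p. at least $(x'\zeta'-\varepsilon)K'$ rows are *good*. This means that the row's cluster has at least $L$ anchors, one of them within distance $h$ of the row.

By (U), any family of clusters containing $\varepsilon K$ good rows has at least $\delta K$ anchors, where $\delta$ does not depend on $L$. At most $n/L$ clusters contain good rows.

Split these clusters into two families, each with at least $\varepsilon K$ good rows. Each remaining row has weight two and joins an anchor of one family to an anchor of the other with probability at least $(\delta Ks)^2p^n$. Such a row forms a circuit with the two rows of weight one, and so merges their clusters. The split thus survives with probability at most $e^{-\kappa K}$, where $\kappa>0$ does not depend on $L$.

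For large $L$, w.h.p. none of the at most $2^{n/L}$ splits survives. One cluster of $\mathbf M$ then contains all but $3\varepsilon K$ good rows. Now let $\varepsilon,\eta\to0$, using the continuity of $x$ and $\zeta$.

**Step 2: the case $d<d^*$.** Here $\mu<1$, so $|\mathcal T|$ has an exponential tail and $w(z_0)<\infty$ for some $z_0>1$. Choose $\varepsilon$ with $e^{C\varepsilon}<z_0$, and take $\delta$ from Lemma III.5.

By Lemma III.4 and (U), w.h.p. no component has size above $\delta K$. Summing the two bounds of Lemma III.5(a) with $r=1$ gives the following.

- **(S1)** W.h.p. every component of $\Gamma$ has size at most $C'\log K$, for a constant $C'$.
- **(S2)** The total size of the components containing a cycle is bounded in probability.

In particular, (S1) proves part 1.

**Step 3: a long circuit when $d>d^*=d_2$.** As $d'\uparrow d_2$, the tree $\mathcal T'$ with parameter $d'$ converges to a critical tree. That tree has exactly $j$ rows with probability of order $j^{-3/2}$ [11]. Its rows have independent Poisson numbers of child columns. So, for a small constant $\theta$, it has $j$ rows and fewer than $\theta j$ columns with probability exponentially small in $j$.

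Count components by giving each row the reciprocal of the number of rows in its component. Lemma III.4 then yields a constant $b>0$ with the following property. For each large $L$ there is $d'<d_2$ such that, w.h.p., the graph $\Gamma'$ of the first $\lfloor d'/s\rfloor$ rows has at least $N=\lceil bKL^{-3/2}\rceil$ tree components with at least $L$ columns each. Select $N$ of them. At least $\eta K$ rows remain, where $\eta=(d-d_2)/(2d)$.

Take two disjoint families of $\lceil N/3\rceil$ selected components. A remaining row has weight two and one column in each family with probability at least
$$(NLs/3)^2p^n\ge b'/L,$$
where $b'>0$ does not depend on $L$. The families stay unlinked with probability at most $e^{-b'\eta K/L}$. There are at most $3^N=e^{O(KL^{-3/2})}$ pairs of families, so for large $L$ w.h.p. all pairs are linked.

A graph on $N$ vertices with an edge between any two disjoint $k$-sets has a path on at least $N-2k+2$ vertices, by depth-first search [12]. We obtain a chain of $\Omega(K)$ components, with one linking row between each consecutive pair.

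These components and links form a stopping set whose Tanner graph is a tree, and one path passes through all the links. By Lemma III.2(a), some circuit contains them all.

**Step 4: a long circuit when $c>e$ and $d>d^*=c$, with $c<d_2$.** Let $x_-$ be the smallest root of (4) at $d=c$. Since $c<D(1/c)$, we have $c^2x_-<1$. Define $w$, $z_0$ and $\varepsilon$ as in Step 2, using $(c,x_-)$ in place of $(d,x)$.

Choose $0<\eta<\min\{\varepsilon/2,d-c\}$ so that the smallest root at $c-\eta$ exceeds $x_--\varepsilon/2$. Reveal rows one at a time, from $K_-=\lfloor(c-\eta)/s\rfloor$ rows to $K_+=\lfloor(c+\eta)/s\rfloor$ rows.

Apply Lemma III.3 at $c-\eta$, and recall that $\xi$ is non-decreasing in the number of rows. By Remark A.1, the bound (5), with this $w$, holds uniformly throughout the process. Take $\delta$ small enough for that bound, and so that w.h.p. a component has size above $\delta K$ at time $K_+$. The latter is possible by Step 1.

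A union of size at least $\delta K/4$ has order $j\ge\delta K/8$. Also,
$$[z^j]w(z)^r\le w(z_0)^rz_0^{-j},\qquad\sum_{r\le\delta'K}\frac{(w(z_0)/s)^r}{r!}=e^{O(\delta'\log(1/\delta')K)}.$$
For small $\delta'$, a union bound over times therefore shows that w.h.p.:

**(N)** At no time does a family of at most $\delta'K$ components have total size in $[\delta K/4,\delta K]$.

At time $K_-$ all components are small, by (S1). Consider the first step at which a component reaches size $\delta K/4$. By (N), its size then exceeds $\delta K$. Just before this step, any family of at most $\delta'K$ components has total size below $\delta K/4$, since otherwise adding them one at a time would violate (N).

The step raises the nullity by one. So the new $\mathcal A$ is the old $\mathcal A$ together with a single circuit $\mathcal C$ through the new row. The new large component consists of $\mathcal C$, its columns, and the old components containing those columns.

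Hence $\mathcal C$ and its columns number at least $\min\{\delta',3\delta/4\}K$. By (U), $|\mathcal C|=\Omega(K)$. This circuit persists in $\mathbf M$, which completes part 2. ∎

## Appendix C

*Proof of Theorem III.2:* Let $Y_\ell$ count the tree circuits with $\ell\ge2$ rows. Cayley's formula gives
$$\mathbb EY_\ell=\binom K\ell\ell^{\ell-2}(n)_{\ell-1}\,s^{2\ell-2}\,p^{\,n\ell-2\ell+2}. \tag{8}$$
Put $u_\ell=\ell^{\ell-2}(cd)^{\ell-1}e^{-c\ell}/\ell!$, and note that $u_\ell^{1/\ell}\to d/d_1$.

**Part 1.** For fixed $\ell$, $Y_\ell/K$ is a bounded local statistic up to a uniformly integrable tail, and the usual second moment computation gives $Y_\ell/K\to u_\ell$ in probability. Uniformly in $\ell$, (8) gives $\mathbb EY_\ell\le Ku_\ell(1+o(1))^\ell$. For $d<d_1$ this controls the tail of the sum.

By (S2), $W-\sum_\ell Y_\ell$ is bounded in probability. Thus $W/K\to\sum_{\ell\ge2}u_\ell$. The identity
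$$\sum_{\ell\ge1}\frac{\ell^{\ell-2}}{\ell!}(\tau e^{-\tau})^\ell=\tau-\frac{\tau^2}2$$
evaluates the limit.

**Part 2: the mean.** For $\ell=\lfloor\delta K\rfloor$, (8) gives $\mathbb EY_\ell\ge Ku_\ell(1-O(\delta))^\ell$. Since $d>d_1$, this is exponentially large for small $\delta$. Also $W\le2^K$.

**Part 2: the exponent.** By Lemma III.2(a),
$$X=\prod_{\text{child columns}}\ \sum_{\text{child rows }i}X_i,$$
where the $X_i\ge1$ are independent copies of $X$. Let $b>0$ be the probability that the root has exactly two child columns. Then
$$\mathbb P(X\ge uv)\ge b\,\mathbb P(X\ge u)\,\mathbb P(X\ge v).$$
As $X$ is unbounded, $y\mapsto-\log(b\,\mathbb P(X\ge e^y))$ is finite, monotone and subadditive. By Fekete's lemma $\gamma$ exists and is finite. It is positive because $X\le2^{|\mathcal T|}$ and $|\mathcal T|$ has an exponential tail.

For $0<t<\gamma$ put $\sigma_t=\mathbb EX^t<\infty$. Let $N\sim\mathrm{Po}(dx)$ and $Z=X_1+\dots+X_N$. The recursion and (4) give
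$$x\sigma_t=\exp(c\,\mathbb EZ^t-c).$$
For $t<1$, concavity gives $Z^t\ge N^{t-1}\sum_iX_i^t$ when $N\ge1$, so $\mathbb EZ^t\ge\sigma_t\,\mathbb EN^t$. With $y=c\sigma_t\,\mathbb EN^t$, we obtain
$$\frac{c\,\mathbb EN^t}{x}\,e^{-c}\le ye^{-y}\le e^{-1}.$$
If $\gamma\ge1$, letting $t\uparrow1$ gives $d\le d_1$, a contradiction. Hence $\gamma<1$.

Next put $F(u)=\mathbb E[X^t;X>u]>0$. Keep only the outcomes in which exactly one $X_i$ in the recursion exceeds $u$. On these, $X$ is at least that $X_i$ times the product over the other columns. The Poisson offspring laws give
$$F(u)\ge\mu F(u)\,e^{-dx\,\mathbb P(X>u)}\,\mathbb E[X^t;\text{ no }X_i\text{ exceeds }u].$$
Dividing by $F(u)$ and letting $u\to\infty$ yields
$$1/\mu\ge\sigma_t\ge1+(2^t-1)\,\mathbb P(X\ge2)\qquad(0<t<\gamma).$$
If $d\uparrow d^*=d_2$, then $\mu\to1$ while $\mathbb P(X\ge2)$ stays bounded below. So $\gamma\to0$.

**Part 2: upper bound on $W$.** If the component of row $i$ is a tree of size at most $C'\log K$, let $X^{(i)}$ count the circuits through $i$. Otherwise put $X^{(i)}=0$. By (S1) and (S2), $W$ exceeds $\sum_iX^{(i)}$ by at most a term bounded in probability.

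For $0<t<\gamma<1$ and every small $\varepsilon$, Lemma III.5(b) gives
$$\mathbb E\Bigl(\sum_iX^{(i)}\Bigr)^t\le\sum_i\mathbb E\bigl(X^{(i)}\bigr)^t\le2\sigma_tK^{1+CC'\varepsilon}.$$
By Markov's inequality, $W\le K^{1/\gamma+o(1)}$ w.h.p.

**Part 2: lower bound on $W$.** Fix $0<\theta<1/\gamma$. For a large constant $C''$,
$$\mathbb P\bigl(X\ge K^\theta,\ |\mathcal T|\le C''\log K\bigr)=K^{-\gamma\theta+o(1)}.$$
Let $Q$ count the components containing at least $K^\theta$ circuits. By Lemma III.5(b), $\mathbb EQ\ge K^{1-\gamma\theta-o(1)}\to\infty$.

Reimer's inequality [13] states that, on a finite product probability space, two events are guaranteed by disjoint sets of coordinates with probability at most the product of their probabilities. Take the rows as coordinates. Each component counted by $Q$ guarantees $W\ge K^\theta$ through its own rows.

With $P=\mathbb P(W\ge K^\theta)$, induction on the number of disjoint such row sets gives $\mathbb P(Q\ge i)\le P^i$. Thus $\mathbb EQ\le\sum_{i\ge1}P^i$, which forces $P\to1$.

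**Part 3.** Choose a small $\eta>0$ with $(1-\eta)d>d^*$. By Theorem III.1 there is $\delta>0$ such that a uniformly chosen set of $\lfloor(1-\eta)K\rfloor$ rows w.h.p. contains a circuit with at least $\delta K$ rows.

Given $\mathbf M$, this event has probability at most $W(1-\eta)^{\delta K}$. Therefore $W\ge\frac12(1-\eta)^{-\delta K}$ w.h.p. Together with $W\le2^K$, this completes the proof. ∎
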